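# On the accuracy lost to imperfect linkage disequilibrium: recovery from a sparse map under Markov inheritance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In genomic selection, markers in imperfect linkage disequilibrium with the genes capture only part of the genetic variance. The missing part determines the true accuracy of a prediction and bounds the gain from a denser map. We show that it can be recovered from the sparse map itself. We assume that founder origin is a Markov process along each chromosome, with a known number of states, that loci act additively, and that the environment is independent of the genome. The number, positions and effects of the genes are arbitrary, and the law of the environment is unknown. When the markers flank the genes and satisfy a rank condition, a determinant identity gives the total genetic variance exactly, in terms of observable moments. We then study estimation from $n$ individuals, for traits with a bounded eighth moment and a genetic variance bounded below. With equally contributing founders and a genome of length $T$, a bounded density of suitable markers yields heritability and genotypic accuracy with an error of order $\sqrt{T/n}$. Complete sequencing cannot improve this worst-case order. In a biparental population, we obtain the minimax rate for every flanking map: it is $\min(1,\sqrt{\Lambda/n})$, where $\Lambda$ is the sum of $1/r^2-1$ over adjacent markers with correlation $r$. A sharp threshold for the number of markers follows.

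**Keywords:** Accuracy, Genomic Selection, Heritability, Hidden Markov Model, Identifiability, Linkage Disequilibrium, Minimax Rate.

## 1. Introduction and background

In Genomic Selection (GS), breeders rank candidates with a predictor built on genome-wide markers (Meuwissen et al. (2001)). The quantitative trait loci (QTLs) are rarely among these markers, so the predictor reaches them only through Linkage Disequilibrium (LD). Rabier and Grusea studied Ridge regression under imperfect LD. Under their conditions, its limiting accuracy is the oracle accuracy multiplied by $\sqrt{\xi}$, where $\xi$ is the share of the signal captured by the markers. Their practical goal was to tell geneticists whether a map should be made denser. However, their formulas contain the QTL genotypes and effects, which they estimate by genotyping the training individuals on a dense map.

The same obstacle appears in the literature on heritability. The methods of Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018) estimate the variance explained by the observed covariates. Under imperfect LD, this is only a fraction $\xi$ of the genetic variance (de los Campos et al. (2015)). Yang et al. (2010) correct for the remainder by assuming that the QTLs resemble the markers. Estimates based on assumed distributions of effects can be biased when the assumptions fail (Speed et al. (2012), Gal et al. (2026)).

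In experimental crosses, likelihood methods locate a QTL between markers under a normal error model (Weller (1986), Lander and Botstein (1989)). Regression on the markers does so when the QTL is isolated, but not in general (Whittaker et al. (1996)). Closest to our starting point, Xu (1995, 1998) noted that an unobserved QTL inflates the residual variance by an amount that depends on the flanking markers.

Our aim is to recover the whole genetic variance from a sparse map, for any number and arrangement of QTLs, and to find how many markers and individuals this requires. We know of no earlier result of this kind.

### 1.1. A model for the genomes and the trait

The genome has $K$ chromosomes. On chromosome $c$, let $Z_c(t)\in\{1,\dots,F\}$, with $F\ge2$, be the founder from which position $t$ is inherited. We assume that $Z_1,\dots,Z_K$ are independent Markov processes, and we often omit the index $c$. Three nested special cases will be used.

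- In the *homogeneous model*, each $Z_c$ is stationary, with an irreducible generator $Q$. We write $P(d)=e^{dQ}$.
- In the *balanced model*, $P(d)=e^{-\mu d}I+(1-e^{-\mu d})\mathbf 1\mathbf 1'/F$ for some $\mu>0$, where $'$ denotes transposition.
- The *biparental model* is the balanced model with $F=2$. Its states are coded $\pm1$.

Without crossover interference, backcross and doubled haploid populations follow the biparental model exactly, with $\mu=2$ per Morgan. An $F_2$ population follows the homogeneous model, with the three genotypes as states. For multiparental populations after many generations, the balanced model is a standard approximation (Mott et al. (2000)).

A marker at position $t$ is a function of $Z(t)$ with values in $[-1,1]$. A SNP takes the values $\pm1$, so it does not reveal $Z(t)$ when $F>2$. In the biparental model, the marker at $t$ is $Z(t)$ itself. Let $x$ be the vector of the $p$ markers.

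The trait is

$$Y=G+\varepsilon,\qquad G=\sum_{k=1}^m\beta_k^\star\big(Z(s_k)\big),\tag{1}$$

where $s_1,\dots,s_m$ are distinct QTL positions and $\varepsilon$ is independent of the genome. The mean of $\varepsilon$ is free, so we may take each $\beta^\star_k$ to be a nonzero function with $\sum_a\beta_k^\star(a)=0$. For biallelic QTLs, (1) is the usual causal linear model. The number $m$, the positions, the effects and the law of $\varepsilon$ are all unknown.

The QTLs of chromosome $c$ lie in an interval $[0,T_c]$, called its *covered region*, and $G_c$ denotes their contribution to $G$. The chromosome may extend beyond this interval. We set $T=\sum_cT_c$. The data are $n\ge2$ independent copies of $(x,Y)$.

### 1.2. Introducing the accuracies and the loss factor

Let $\sigma_G^2=\operatorname{Var}(G)$ and $h^2=\sigma_G^2/\operatorname{Var}(Y)$. The phenotypic and genotypic accuracies of a predictor $f(x)$ are

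$$\rho_{ph}(f)=\operatorname{Cor}(f(x),Y),\qquad \rho_g(f)=\operatorname{Cor}(f(x),G)=\rho_{ph}(f)/h .$$

The oracle predictor $G$ has phenotypic accuracy $h$. We treat $f$ as fixed. For instance, it may be a Ridge predictor trained on a separate sample.

Let $\gamma=\operatorname{Cov}(x,Y)$ and $\Sigma=\operatorname{Var}(x)$. When $\Sigma$ is invertible, the largest value of $\rho_g^2$ among linear predictors is

$$\xi=\gamma'\Sigma^{-1}\gamma/\sigma_G^2 .$$

Thus $1-\xi$ is a population version of the loss factor of Rabier and Grusea. Validation data give $\rho_{ph}$ directly. Dividing it by the square root of the marker heritability $\xi h^2$ gives $\rho_g/\sqrt\xi$, which hides the loss. The quantity that has to be found is therefore $\sigma_G^2$.

**Notation.** We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Let $\mathcal M(B)$ be the class of all traits (1), with any finite $m$, such that

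$$\sigma_G^2\ge1\qquad\text{and}\qquad\|Y-\mathbb EY\|_8\le B .$$

For an estimator $\hat\theta$ of a parameter $\theta$, we set

$$\operatorname{err}(\hat\theta)=\sup_{\mathcal M(B)}\mathbb E\min\big(1,|\hat\theta-\theta|\big).$$

A nonconstant predictor is *admissible* if $\|f-\mathbb Ef\|_8\le (B/2)\operatorname{Var}(f)^{1/2}$. This condition involves the genotypes only. An estimator is set to zero whenever its formula is undefined.

### 1.3. Our contributions and roadmap

Section 2 deals with the law of the data. Theorem 1 shows that, in a known homogeneous model, informative markers at one end of each chromosome identify all the QTLs. Theorem 2, our central result, is an exact formula for $\sigma_G^2$ in any Markov model, given flanking markers of full rank. It involves no QTL parameter, no genetic distance and no founder genotype.

Section 3 turns this formula into estimators of $\sigma_G^2$, $h^2$ and $\rho_g$. In the balanced model, a bounded density of suitable SNPs gives the rate $\sqrt{T/n}$ over $\mathcal M(B)$ (Theorem 3 and Lemma 1). Sequencing every individual cannot improve this rate (Theorem 4).

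Section 4 gives the minimax rate for every flanking map in the biparental model, and an estimator of $\xi$ (Theorem 5). Section 5 derives the number of markers required and extends the method to outbred families. Proofs are gathered in Section 6.

## 2. General expression for the genetic variance

### 2.1. One end of each chromosome identifies the QTLs

Let $e(t)\in\{0,1\}^F$ be the indicator vector of $Z(t)$.

**Theorem 1 (Identifiability).** *Consider a homogeneous model in which $Q$ and the marker positions and alleles are known. Suppose that on each chromosome there is a vector $u_0$ of $F$ functions of the markers at positions $t\le0$ such that $\mathbb E[u_0\,e(0)']$ is invertible. Then the law of $(x,Y)$ determines $m$, all the positions $s_k$, all the effects $\beta_k^\star$, and the law of $\varepsilon$. No moment of $\varepsilon$ is needed.*

Section 6.1 contains the proof. It removes the QTLs one at a time, in the manner of layer peeling in inverse scattering (Bruckstein and Kailath (1987)).

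In the biparental model, we can take $u_0=(1,Z(0))'$. One marker per chromosome then determines the trait, and hence the value of $\xi$ for every other map. Identifiability alone does not give uniformly reliable estimates, as Theorem 5(c) will show. For this we use markers on both sides.

### 2.2. An exact formula

Let $u,w\in\mathbb R^F$ be functions of the markers, and set $M_k=\mathbb E[Y^k\,uw']$ for $k=0,1,2$. When $M_0$ is invertible, define

$$\mathcal V(u,w)=\operatorname{Var}(Y)-\frac1F\operatorname{Tr}\Big\{M_0^{-1}M_2-\big(M_0^{-1}M_1\big)^2\Big\}.\tag{2}$$

On chromosome $c$, choose cut points $0=t_0<t_1<\dots<t_{q_c}=T_c$. At each cut point, choose a vector $u_j$ of $F$ functions of the markers at positions $t\le t_j$, and a vector $w_j$ of $F$ functions of the markers at positions $t\ge t_j$. A natural choice is the constant $1$ followed by the $F-1$ nearest SNPs on the relevant side.

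**Theorem 2 (Total genetic variance).** *Consider any Markov model, possibly inhomogeneous, and assume $\mathbb EY^2<\infty$. Suppose that on each chromosome, $\mathbb E[u_{j-1}w_j']$ is invertible for $1\le j\le q_c$. Then all the terms below are defined, and*

$$\sigma_G^2=\sum_{c=1}^K\Bigg\{\sum_{j=1}^{q_c}\mathcal V(u_{j-1},w_j)-\sum_{j=1}^{q_c-1}\mathcal V(u_j,w_j)\Bigg\}.\tag{3}$$

*The term in braces equals $\operatorname{Var}(G_c)$.*

The proof, in Section 6.2, rests on the following fact. When the Markov process is weighted by $e^{zG}$, each QTL inserts a diagonal matrix of determinant one between two transition matrices. A suitable ratio of determinants therefore contains no trace of the QTLs, wherever they lie.

Multiplicativity of determinants also underlies the LogDet distance in phylogenetics (Barry and Hartigan (1987), Steel (1994)). The use of left and right observations in place of a hidden state comes from spectral methods for hidden Markov models (Hsu et al. (2012)).

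With two founders, the formula is very simple. Number the markers of a chromosome $x_0,\dots,x_{q_c}$. Let $r_j=\operatorname{Cor}(x_{j-1},x_j)$, let $\gamma_j=\operatorname{Cov}(x_j,Y)$, and let $R_j=1_{\{x_{j-1}\ne x_j\}}$ indicate an observed recombination.

**Corollary 1.** *Consider the biparental model, with markers in $[0,T_c]$ that include both endpoints. If $\mathbb EY=0$ and $\mathbb EY^2<\infty$, then*

$$\sigma_G^2=\sum_{c=1}^K\Bigg\{\sum_{j=1}^{q_c}\frac{\operatorname{Cov}(Y^2,R_j)+\gamma_{j-1}\gamma_j}{r_j}-\sum_{j=1}^{q_c-1}\gamma_j^2\Bigg\}.\tag{4}$$

So, besides the marginal effects $\gamma_j$, only one number is needed: the covariance between the squared phenotype and a weighted count of recombinations.

## 3. Estimation when the inheritance model is unknown

Let $\hat\sigma_G^2$ be obtained from (2) and (3) by replacing each expectation with a sample mean. This requires only $F$, the order of the markers and the choice of the vectors $u_j,w_j$. We set

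$$\hat h^2=\hat\sigma_G^2/\widehat{\operatorname{Var}}(Y),\qquad \hat\rho_g(f)=\widehat{\operatorname{Cor}}(f(x),Y)/\hat h .\tag{5}$$

Let $q=\sum_cq_c$, and let $t_{-1}$ and $t_{q_c+1}$ be the two ends of chromosome $c$. We consider two conditions, for some $\kappa\ge1$.

- **(C1)** The vector $u_j$ depends only on the markers in $[t_{j-1},t_j]$, and $w_j$ only on those in $[t_j,t_{j+1}]$. Their entries lie in $[-1,1]$. Every matrix $M_0$ in (3) has an inverse of operator norm at most $\kappa$.
- **(C2)** For $1\le j\le q_c$, any two rows of the transition matrix from $t_{j-1}$ to $t_j$ are within total variation distance $1-1/\kappa$.

**Theorem 3 (Upper bound).** *Consider any Markov model satisfying (C1) and (C2), and any admissible predictor $f$. There is a constant $C$, depending only on $F$, $\kappa$ and $B$, such that*

$$\operatorname{err}(\hat\sigma_G^2)+\operatorname{err}(\hat h^2)+\operatorname{err}(\hat\rho_g(f))\le C\sqrt{q/n}.$$

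The proof is in Section 6.3. The bound does not depend on $m$, and the number of markers enters only through the number $q$ of segments.

The requirement that the markers flank all the QTLs is a boundary matter. Suppose that further QTLs, to the left and right of $[0,T_c]$, contribute $G_{c,-}$ and $G_{c,+}$. We show in Section 6.2 that, under (C1), the two sides of (3) then differ by at most

$$C(F,\kappa)\sum_c\big\{\operatorname{Var}(G_{c,-})+\operatorname{Var}(G_{c,+})\big\}.\tag{6}$$

Ordinary SNPs are enough to meet our conditions. Let us call *block* a set of $F-1$ SNPs whose vectors of founder alleles, together with $\mathbf 1$, form a basis of $\mathbb R^F$.

**Lemma 1 (A sufficient map).** *Consider the balanced model, with consecutive cut points at distances between $d$ and $2d$. Suppose that each of the intervals $[-2d,0]$, $[t_0,t_1],\dots,[t_{q_c-1},t_{q_c}]$ and $[T_c,T_c+2d]$ contains a block. Let $u_j$ and $w_j$ consist of the constant $1$ and the block on the left, respectively on the right, of $t_j$. Then $q\le T/d$, and (C1) and (C2) hold with $\kappa$ depending only on $F$ and $\mu d$.*

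On such a map the error is of order $\sqrt{T/n}$. The next result shows that no genotyping effort can lower this order.

**Theorem 4 (Sequencing does not improve the rate).** *Consider a homogeneous model with $T\ge1$. There are constants $c_0,B_0>0$, depending only on $Q$, such that for $B\ge B_0$ every estimator $\hat\theta$ of $\sigma_G^2$ or of $h^2$ satisfies*

$$\operatorname{err}(\hat\theta)\ge c_0\min\big(1,\sqrt{T/n}\big).$$

*The same bound holds for $\rho_g(f)$, if $f$ is admissible and linear in markers of the covered regions. These statements remain true if the estimator is given $Q$ and the complete processes $Z$ of all $n$ individuals, and if $\varepsilon$ is known to be normal.*

The proof is in Section 6.5. It uses many tightly linked QTLs with opposite effects, so it concerns the worst case over an unrestricted $m$.

## 4. Estimation in a biparental population, for any map

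We now let the gaps between markers be arbitrarily long or short. We keep the setting of Corollary 1, with known correlations $r_j$ and with $\mathbb EY$ free. Define

$$\lambda_j=\frac1{r_j^2}-1,\qquad \Lambda=\sum_j\lambda_j,\qquad p_*=p+2\Big(\sum_j\lambda_j^{-1}\Big)^{1/2},$$

where the sums run over all marker intervals of the genome. Note that $r_j^2$ is the usual measure of LD between adjacent markers.

For two marker vectors $x$ and $\tilde x$, set

$$S(x)=\sum_j\frac{R_j-(1-r_j)/2}{r_j},\qquad \Gamma(x,\tilde x)=\sum_c\Bigg\{\sum_{j=1}^{q_c}\frac{x_{j-1}\tilde x_j+\tilde x_{j-1}x_j}{2r_j}-\sum_{j=1}^{q_c-1}x_j\tilde x_j\Bigg\}.$$

For two individuals $(x,Y)$ and $(\tilde x,\tilde Y)$, consider

$$k=\tfrac12(Y-\tilde Y)^2\big\{S(x)+S(\tilde x)-\Gamma(x,\tilde x)\big\},\qquad k^{\circ}=-\tfrac12(Y-\tilde Y)^2\,x'\Sigma^{-1}\tilde x.\tag{7}$$

Let $\check\sigma_G^2$ and $\check\sigma_M^2$ be the averages of $k$ and $k^\circ$ over all pairs of distinct individuals. The second is a familiar type of estimator of the variance explained by the markers (Dicker (2014), Kong and Valiant (2018)). We set $\check\xi=\check\sigma_M^2/\check\sigma_G^2$, and we define $\check h^2$ and $\check\rho_g$ as in (5).

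**Theorem 5 (Minimax rate for every map).** *Consider the biparental model, with $2\mu T_c\ge1$ for all $c$, and with markers in $[0,T_c]$ that include both endpoints.*

*(a) The estimator $\check\sigma_G^2$ is unbiased. For any admissible $f$, and with $C$ depending only on $B$,*

$$\operatorname{err}(\check\sigma_G^2)+\operatorname{err}(\check h^2)+\operatorname{err}(\check\rho_g(f))\le C\sqrt{\frac\Lambda n},\qquad \operatorname{err}(\check\xi)\le C\Bigg(\sqrt{\frac\Lambda n}+\frac{\sqrt{p_*}}n\Bigg).$$

*(b) There are absolute constants $c_0,B_0>0$ such that, for $B\ge B_0$, every estimator $\hat\theta$ of $\sigma_G^2$, $h^2$ or $\xi$ satisfies*

$$\operatorname{err}(\hat\theta)\ge c_0\min\big(1,\sqrt{\Lambda/n}\big).$$

*The same holds for $\rho_g(f)$, if $f$ is admissible and linear.*

*(c) If QTLs are also allowed on a stretch of positive length beyond the last marker of a chromosome, the errors in (b) stay bounded away from zero as $n\to\infty$.*

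The proof is in Section 6.6. For equally spaced markers we have $p_*\le3p$. The rate for $\xi$ is then optimal too, as long as $p\le n\Lambda$.

## 5. Applications under imperfect LD

### 5.1. The number of markers required

**Corollary 2.** *In the setting of Theorem 5, consider one chromosome and a fixed $B\ge B_0$. Let $A=2\mu T$, assume $n/A\to\infty$, and set*

$$p^\star=\frac{A}{\log(n/A)}.$$

*If $p-1\ge p^\star$ and the markers are equally spaced, then $\operatorname{err}(\check h^2)\to0$. If $p-1\le(1-\eta)p^\star$ for a fixed $\eta\in(0,1)$, then no estimator of $h^2$ has an error tending to zero, wherever the markers are placed.*

Indeed, convexity gives $\Lambda\ge q(e^{A/q}-1)$ with $q=p-1$, and equality holds for equal spacing. This expression decreases in $q$. At $q=p^\star$ it is at most $n/\log(n/A)=o(n)$. At $q=(1-\eta)p^\star$, its ratio to $n$ tends to infinity. Theorem 5 gives both claims.

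At the threshold spacing, adjacent markers have $r^2=A/n\to0$. A single QTL in the middle of an interval then has $\xi=2r/(1+r)\to0$. So the oracle accuracy can be estimated consistently on a map that is too sparse to predict the trait.

### 5.2. A trait that the markers cannot predict

Place three QTLs at $s-d$, $s$ and $s+d$, inside one marker interval of a biparental population. With $a=e^{-\mu d}$, let

$$G=Z(s)-\frac a{1+a^2}\big\{Z(s-d)+Z(s+d)\big\}.$$

Then $\mathbb E(G\mid x)=0$. Every predictor has accuracy zero, and the marker heritability vanishes, although $\sigma_G^2=(1-a^2)/(1+a^2)$.

Expanding $G^2$ gives $\operatorname{Cov}(G^2,R_j)=r_j(1-a^2)/(1+a^2)$ for this interval, and zero for the others. Formula (4) thus recovers all of $\sigma_G^2$ from the larger phenotypic variance of the recombinants.

### 5.3. Outbred families

Each meiosis is a biparental cross between the two haplotypes of a parent. Since (7) needs only two individuals, it applies to sib pairs from any population.

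**Corollary 3.** *Consider $n$ independent pairs of full sibs, conditionally on their parents. Assume additive allelic effects and no crossover interference. Assume that the transmitted parental haplotypes are observed on a map satisfying the conditions of Theorem 5, with the two gametes counted as separate chromosomes. Within each family, suppose that the environmental terms are i.i.d. and independent of the meioses, and that $\|Y-\mathbb EY\|_8\le B$. Then the average of $k$ over the families is unbiased for the mean within-family genetic variance. Its variance is at most $CB^4\Lambda/n$, where $C$ is absolute.*

This follows by applying (11) below within each family. The parental haplotypes may carry any pattern of LD, and the environmental law may differ between families.

The estimator refines the regression of squared sib differences on identity by descent (Haseman and Elston (1972), Visscher et al. (2006)). That regression has slope zero in the example of Section 5.2. The recombination score $S$ supplies the missing term.

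To conclude, within our model a breeder can measure the genotypic accuracy of a predictor without denser genotypes. In a biparental population, the breeder can also measure the share $1-\xi$ of the genetic variance that the map misses. If this share is small, a denser map cannot raise the best attainable accuracy by much. If it is large, our estimators do not say which denser map would recover it. The results do not cover epistasis, an environmental variance that depends on the genotype, or departures from the Markov property such as crossover interference. We have not studied the estimators numerically.

## 6. Proofs

We write $D_k(z)=\operatorname{Diag}\big(e^{z\beta_k^\star(1)},\dots,e^{z\beta_k^\star(F)}\big)$. By our normalization, $\det D_k(z)=1$. The constant $C$ may change from line to line.

### 6.1. Proof of Theorem 1

Fix a chromosome, with QTLs $0\le s_1<\dots<s_l$. Let $v(z)$ have entries $v_a(z)=\mathbb E[e^{zG_c}\mid Z(0)=a]$. By the Markov property,

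$$v(z)=P(s_1)D_1(z)P(s_2-s_1)D_2(z)\cdots D_l(z)\mathbf 1 .$$

Let $\varphi$ be the characteristic function of $Y-G_c$, which is independent of $Z_c$. For real $\omega$,

$$\mathbb E[e^{i\omega Y}u_0]=\varphi(\omega)\,\mathbb E[u_0e(0)']\,v(i\omega).$$

Suppose that a second trait, with vector $\tilde v$, gives the same law of $(x,Y)$. Characteristic functions do not vanish near zero, so $v_a\tilde v_b=v_b\tilde v_a$ on a segment of the imaginary axis. These functions are entire, so the equality holds everywhere. For real $z$, the law of the data therefore determines the positive vector $v(z)$ up to a positive factor.

Call a family $(y(z))_{z\in\mathbb R}$ of vectors *flat* if its entries are positive and the ratios $y_a(z)/y_b(z)$ are bounded in $z$. Positive factors do not affect this property. For $d>0$, all entries of $P(d)$ are positive, so $P(d)$ maps any family of positive vectors to a flat one.

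If $l=0$, then $P(d)^{-1}v=\mathbf 1$ is flat for all $d\ge0$. If $l\ge1$, write

$$y(z)=P(s_1)^{-1}v(z)=D_1(z)v^{(1)}(z).$$

The family $v^{(1)}$ is flat, because it equals $\mathbf 1$ or begins with the factor $P(s_2-s_1)$. Since $\beta^\star_1$ is not constant, $y$ is not flat. In contrast, $P(d)^{-1}v=P(s_1-d)y$ is flat for $0\le d<s_1$.

Hence $s_1$ is the smallest $d\ge0$ at which flatness fails. Moreover,

$$\beta_1^\star(a)-\beta_1^\star(b)=\lim_{z\to+\infty}z^{-1}\log\{y_a(z)/y_b(z)\},$$

which determines $\beta_1^\star$. We now know $v^{(1)}$ up to a positive factor. It has the same form as $v$, with origin $s_1$ and one QTL fewer. By induction, all the QTLs are determined.

Finally, $\mathbb Ee^{i\omega Y}=\mathbb Ee^{i\omega\varepsilon}\,\mathbb Ee^{i\omega G}$. The last factor is now known and has isolated zeros. By continuity, the characteristic function of $\varepsilon$ is determined. ∎

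### 6.2. Proofs of Theorem 2, Corollary 1 and Lemma 1

**Theorem 2.** Fix a chromosome and write $q$ for $q_c$. Let $u,w$ be functions of its markers, and put $M_k^c=\mathbb E[G_c^k\,uw']$. The variable $Y-G_c$ is independent of $Z_c$. If $m_1,m_2$ are its first two moments, then

$$M_1=M_1^c+m_1M_0,\qquad M_2=M_2^c+2m_1M_1^c+m_2M_0 .$$

Consequently,

$$M_0^{-1}M_2-(M_0^{-1}M_1)^2=M_0^{-1}M_2^c-(M_0^{-1}M_1^c)^2+\operatorname{Var}(Y-G_c)\,I .$$

The same computation shows that $\mathcal V$, and its empirical version, are unchanged when a constant is added to $Y$. By the formula for the second derivative of a log determinant, we obtain

$$\mathcal V(u,w)=\operatorname{Var}(G_c)-\frac1F\,\frac{d^2}{dz^2}\log\big|\det\mathbb E[e^{zG_c}uw']\big|\;\Big|_{z=0}.\tag{8}$$

For a set $J$ of positions, let $G_J$ be the contribution of the QTLs in $J$. Define three $F\times F$ matrices:

$$\mathcal L_j(z)=\mathbb E\big[e^{zG_{(-\infty,t_j]}}\,u_j\,e(t_j)'\big],$$

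$$\mathcal T_j(z)_{ab}=\mathbb E\big[e^{zG_{(t_{j-1},t_j]}}1_{\{Z(t_j)=b\}}\mid Z(t_{j-1})=a\big],$$

$$\mathcal R_j(z)_{a\cdot}=\mathbb E\big[e^{zG_{(t_j,\infty)}}\,w_j'\mid Z(t_j)=a\big].$$

The Markov property gives

$$\mathbb E[e^{zG_c}u_{j-1}w_j']=\mathcal L_{j-1}\mathcal T_j\mathcal R_j,\qquad \mathbb E[e^{zG_c}u_jw_j']=\mathcal L_j\mathcal R_j .$$

By assumption, the first product is invertible near $z=0$ for $1\le j\le q$. So are its factors, and hence so is the second product for $1\le j\le q-1$. The determinants telescope:

$$\frac{\prod_{j=1}^q\det\mathbb E[e^{zG_c}u_{j-1}w_j']}{\prod_{j=1}^{q-1}\det\mathbb E[e^{zG_c}u_jw_j']}=\det\mathcal L_0(z)\,\det\mathcal R_q(z)\prod_{j=1}^q\det\mathcal T_j(z).\tag{9}$$

Each $\mathcal T_j(z)$ is a product of transition matrices and matrices $D_k(z)$, so its determinant is constant. The matrix $\mathcal R_q$ is constant, since no QTL lies beyond $t_q$. The matrix $\mathcal L_0(z)$ equals $\mathcal L_0(0)$, multiplied by one $D_k(z)$ if a QTL sits at $0$.

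Thus (9) does not depend on $z$. By (8), the term in braces in (3) equals $\{q-(q-1)\}\operatorname{Var}(G_c)$. Summing over the independent chromosomes proves the theorem. ∎

**The bound (6).** With QTLs outside the covered region, only $\det\mathcal L_0$ and $\det\mathcal R_q$ vary in (9). Up to constant factors, they are the determinants of $\mathbb E[e^{zG_{c,-}}u_0e(0)']$ and $\mathbb E[e^{zG_{c,+}}e(T_c)w_q']$.

At $z=0$, each of these matrices is one factor of a matrix $M_0$, and the other factor has entries in $[-1,1]$. Their inverses thus have norm at most $F\kappa$. Centering $G_{c,\pm}$ does not change the second derivative of the log determinant. This derivative is therefore at most $C(F,\kappa)\operatorname{Var}(G_{c,\pm})$ in absolute value. ∎

**Corollary 1.** Take the marker positions as cut points, and $u_j=w_j=(1,x_j)'$. Exchanging the two founders changes the sign of $G$ and preserves $x_{j-1}x_j$. Hence $\mathbb EG=0$ and $\mathbb E[Yx_{j-1}x_j]=0$. For the pair $(u_{j-1},w_j)$ we get

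$$M_0=\begin{pmatrix}1&0\\0&r_j\end{pmatrix},\qquad M_1=\begin{pmatrix}0&\gamma_j\\\gamma_{j-1}&0\end{pmatrix}.$$

Since $x_{j-1}x_j=1-2R_j$, we also have $\operatorname{Tr}(M_0^{-1}M_2)=2\operatorname{Var}(Y)-2\operatorname{Cov}(Y^2,R_j)/r_j$. Therefore

$$\mathcal V(u_{j-1},w_j)=\{\operatorname{Cov}(Y^2,R_j)+\gamma_{j-1}\gamma_j\}/r_j .$$

In the same way, $\mathcal V(u_j,w_j)=\gamma_j^2$. ∎

**Lemma 1.** Two distinct rows of $P(\delta)$ are at total variation distance $e^{-\mu\delta}$, which gives (C2).

Consider a SNP with allele vector $a$, at distance $\delta\le2d$ from $t_j$. Its conditional mean given $Z(t_j)$ is $e^{-\mu\delta}a$ plus a multiple of $\mathbf 1$. The determinant of a basis of $\pm1$ vectors is a nonzero integer. So $\mathcal R_j(0)$ and $F\mathcal L_j(0)$ have determinants of absolute value at least $e^{-2\mu d(F-1)}$. The same bound holds for $\mathcal T_j(0)$.

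The matrices $M_0$ thus have bounded entries and determinants bounded away from zero. Cramer's rule gives (C1). ∎

### 6.3. Proof of Theorem 3

Let $\ell$ index the pairs $(u,w)$ in (3). There are fewer than $2q$ of them.

**Lemma 2.** *Assume (C1) and (C2). For each $\ell$, let $\psi_\ell$ be a function of the $\ell$-th pair with $|\psi_\ell|\le1$. Then $\|\sum_\ell(\psi_\ell-\mathbb E\psi_\ell)\|_4\le C(\kappa)\sqrt q$.*

*Proof.* On one chromosome, let $\mathcal F_i$ be generated by $Z$ up to $t_i$, for $0\le i\le q_c+1$, and let $\mathcal F_{-1}$ be trivial. A function $\psi$ of $(u_{j-1},w_j)$ or of $(u_j,w_j)$ depends only on $Z$ in $[t_{j-2},t_{j+1}]$.

Consider the increment $\mathbb E(\psi\mid\mathcal F_i)-\mathbb E(\psi\mid\mathcal F_{i-1})$. It vanishes for $i\ge j+2$ and is always bounded by $2$. For $i\le j-2$, the variable $\mathbb E(\psi\mid\mathcal F_i)$ is a function of $Z(t_i)$. By (C2), its oscillation is at most $2(1-1/\kappa)^{j-2-i}$, and this also bounds the increment.

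Revealing the chromosomes in turn, we write the centered sum as a martingale with at most $3q$ increments, each bounded by $12+4\kappa$. The Azuma–Hoeffding inequality concludes. ∎

By translation invariance, assume $\mathbb EY=0$. For the $\ell$-th pair, let

$$\Xi_\ell=(Y,\;Y^2,\;uw',\;Yuw',\;Y^2uw'),$$

with mean $\mathbf m_\ell$ and sample mean $\hat{\mathbf m}_\ell$. Formula (2) reads $\mathcal V=\Theta(\mathbf m_\ell)$ for a fixed rational function $\Theta$. By (C1), its second derivatives are bounded by $C$ on the ball of radius $1/(2\kappa)$ around $\mathbf m_\ell$.

We have $\mathbb E|\hat{\mathbf m}_\ell-\mathbf m_\ell|^2\le C/n$. So all the $\hat{\mathbf m}_\ell$ lie in their balls, except on an event of probability at most $Cq/n$. Outside that event, Taylor's formula and Theorem 2 give

$$\hat\sigma_G^2-\sigma_G^2=\frac1n\sum_{i=1}^n(\mathcal I_i-\mathbb E\mathcal I)+\Delta,\qquad|\Delta|\le C\sum_\ell|\hat{\mathbf m}_\ell-\mathbf m_\ell|^2.\tag{10}$$

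Here the $\mathcal I_i$ are independent copies of $\mathcal I=\sum_\ell\pm\nabla\Theta(\mathbf m_\ell)\cdot\Xi_\ell$, with the signs of (3). The bound on $|\Delta|$ has expectation at most $Cq/n$.

Differentiating (2) gives $\mathcal I=Y^2S_2+YS_1+S_0$, where

$$S_2=\sum_\ell\pm\Big(1-\frac1Fw'M_0^{-1}u\Big),\qquad S_1=\frac2F\sum_\ell\pm\,w'M_0^{-1}M_1M_0^{-1}u,$$

$$S_0=\frac1F\sum_\ell\pm\,w'M_0^{-1}\big(M_2-2M_1M_0^{-1}M_1\big)M_0^{-1}u .$$

All the summands are bounded by $C$. Lemma 2 yields $\|S_i-\mathbb ES_i\|_4\le C\sqrt q$ for $i=0,1,2$.

It remains to control the means of $S_2$ and $S_1$. Since $\mathbb E[w'M_0^{-1}u]=F$, we have $\mathbb ES_2=0$. Moreover,

$$\mathbb ES_1=\frac2F\sum_\ell\pm\operatorname{Tr}(M_0^{-1}M_1)=-2\,\mathbb E[YS_2],$$

so $|\mathbb ES_1|\le C\sqrt q$. By Hölder's inequality,

$$\operatorname{Var}(\mathcal I)^{1/2}\le\|Y^2\|_4\|S_2\|_4+\|Y\|_4\|S_1\|_4+\|S_0-\mathbb ES_0\|_2\le C\sqrt q .$$

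Then (10) gives $\operatorname{err}(\hat\sigma_G^2)\le C(\sqrt{q/n}+q/n)$. As the error never exceeds one, the first claim follows.

For the other two, standardize $f$. The sample variances and covariance of $f$ and $Y$ have mean absolute errors at most $C/\sqrt n$. Since $1\le\sigma_G^2\le\operatorname{Var}(Y)\le B^2$, the expressions (5) are Lipschitz in these statistics and in $\hat\sigma_G^2$, on a neighbourhood of fixed radius around the true values. By Markov's inequality, this neighbourhood is left with probability at most $C\sqrt{q/n}$. ∎

### 6.4. A reduction for the lower bounds

We construct QTLs that act like independent noise added at every jump of $Z$. The idea of making a rough mean function imitate noise comes from nonparametric variance estimation (Wang et al. (2008)).

Consider a homogeneous model. Let $\alpha\ge0$ be a step function on the genome, which vanishes where QTLs are not allowed. Set

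$$J=\sum_{\text{jumps }t\text{ of }Z}\alpha(t),\qquad V=\mathbb EJ .$$

Let $f$ be a genetic value of the form (1), up to an additive constant, with mean $0$, variance $1$ and $\|f\|_8\le B/2$. When the parameter is $\rho_g(f)$ or $\xi$, we take $f$ linear in the markers. Let $\varepsilon$ be centered, with moments of all orders and variance at most $3$. With $\zeta$ an independent standard normal variable, put

$$U=\sqrt J\,\zeta+\varepsilon .$$

We compare two laws for one individual. Under $\mathbb P_1$, $Y=f+U$. Under $\mathbb P_0$, $Y=f+\varepsilon_0$, where $\varepsilon_0$ is centered, independent of the genome, and has the same variance as $U$.

**Lemma 3.** *Suppose that $0<V\le1$, and that $\|U\|_8$ and $\|\varepsilon_0\|_8$ are less than $B/2$. Suppose that the Kullback–Leibler divergence of the observed variables satisfies $\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le1/(2n)$. Then every estimator of $\sigma_G^2$, $h^2$, $\xi$ or $\rho_g(f)$ has error at least $V/20$.*

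*Proof.* Cut each step of $\alpha$ into $\nu$ equal cells. For a cell $I=(a_I,b_I]$, on which $\alpha=\alpha_I$, draw independent standard normal variables $\eta_I(1),\dots,\eta_I(F)$. Set

$$H=\sum_I\sqrt{\alpha_I/2}\,\big\{\eta_I(Z(b_I))-\eta_I(Z(a_I))\big\}.$$

For each value of $\eta$, the trait $Y=f+H+\varepsilon$ has the form (1), with finitely many QTLs. We let $\nu\to\infty$, with $n$ fixed.

Almost surely, the $n$ genomes have finitely many jumps, at distinct positions. So, with probability tending to one, no cell contains two of these jumps. Given such genomes, and averaging over $\eta$, the values $H_1,\dots,H_n$ are independent centered normal variables with variances $J_1,\dots,J_n$. Hence the law of the sample, averaged over $\eta$, converges in total variation to $\mathbb P_1^{\otimes n}$.

Next, let $\Upsilon$ be a polynomial in $(H,\varepsilon)$ whose coefficients are bounded functions of $Z$. Given $Z$, the variable $H$ is normal with variance at most $J$, and $J$ has moments of all orders. So all moments of $\Upsilon$ are bounded uniformly in $\nu$.

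Let $\upsilon$ be the mean of $\Upsilon$ when $H$ is replaced by $\sqrt J\zeta$. The previous argument, for one and for two individuals, gives

$$\mathbb E\big[\mathbb E(\Upsilon\mid\eta)\big]\to\upsilon,\qquad\mathbb E\big[\mathbb E(\Upsilon\mid\eta)^2\big]=\mathbb E[\Upsilon_1\Upsilon_2]\to\upsilon^2 .$$

Thus $\mathbb E(\Upsilon\mid\eta)\to\upsilon$ in probability. In particular, $\operatorname{Var}(H\mid\eta)\to V$, and the conditional covariances of $H$ with $f$ and with the markers tend to zero. The conditional moments of $Y$ converge too, so the random trait belongs to $\mathcal M(B)$ with probability tending to one.

Put $\sigma^2=1+V+\operatorname{Var}(\varepsilon)\le5$. The parameters take the following values.

| | $\sigma_G^2$ | $h^2$ | $\xi$ | $\rho_g(f)$ |
|---|---|---|---|---|
| Under $\mathbb P_0$ | $1$ | $1/\sigma^2$ | $1$ | $1$ |
| Limit for the random trait | $1+V$ | $(1+V)/\sigma^2$ | $(1+V)^{-1}$ | $(1+V)^{-1/2}$ |

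In each column the two values differ by at least $V/5$. By Pinsker's inequality, $\mathbb P_0^{\otimes n}$ and $\mathbb P_1^{\otimes n}$ are within total variation distance $1/2$. For any estimator, the two risks therefore add up to at least $V/10$. Each of them is at most $\operatorname{err}(\hat\theta)$, the second one by letting $\nu\to\infty$. ∎

### 6.5. Proof of Theorem 4

For $\sigma_G^2$ and $h^2$, let $f$ be a standardized nonconstant function of $Z_1(0)$. For $\rho_g(f)$, use the given predictor, standardized.

Let $N$ be the number of jumps in the covered regions. Its mean is a positive multiple of $T$. It is the sum of a martingale of variance $\mathbb EN$ and of the integral of the jump rate along $Z$. Covariances along $Z$ decay exponentially, so $\operatorname{Var}(N)\le CT$.

Take $\alpha$ equal to the constant $V/\mathbb EN$ on the covered regions. Take $\varepsilon\sim N(0,1)$ and $\varepsilon_0\sim N(0,1+V)$. Given the whole genome, both laws of $Y-f$ are centered normal, with variance ratio $y=(1+J)/(1+V)\ge1/2$. Since $y-1-\log y\le(y-1)^2$ for $y\ge1/2$,

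$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)=\tfrac12\mathbb E(y-1-\log y)\le\tfrac12\operatorname{Var}(J)\le CV^2/T .$$

The variable $N$ is dominated by a Poisson variable of mean $CT$, and $T\ge1$. So $\|J\|_4\le C$, and the moment conditions of Lemma 3 hold for $B\ge B_0$. We conclude by taking for $V$ a small multiple of $\min(1,\sqrt{T/n})$. ∎

### 6.6. Proof of Theorem 5

Write $r_j=e^{-a_j}$ and $\tau_j=x_{j-1}x_j$. The $\tau_j$ are independent of each other and of the first marker of each chromosome. Since $\lambda_j\ge2a_j$ and $2\mu T_c\ge1$, we have $\Lambda\ge K\ge1$.

**Part (a).** The kernels (7) are translation invariant, so assume $\mathbb EY=0$. Since $S$ and the markers are centered, expanding $(Y-\tilde Y)^2$ gives

$$\mathbb Ek=\operatorname{Cov}(Y^2,S)+\mathbb E[Y\tilde Y\,\Gamma(x,\tilde x)].$$

This is the right-hand side of (4).

Let $\delta_j=\tau_j/r_j-1$. These variables are independent and centered, with $\mathbb E\delta_j^2=\lambda_j$. As $|\delta_j|\le2/r_j$, we also have $\mathbb E\delta_j^4\le4\lambda_j(1+\lambda_j)$. Hence $\|K+\sum_j\delta_j^2\|_2\le C\Lambda$.

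Now $S=-\frac12\sum_j\delta_j$, and $\Gamma$ is the symmetrized version of the martingale

$$\sum_c\Big\{x_0\tilde x_0+\sum_{j=1}^{q_c}x_{j-1}\tilde x_{j-1}\tilde\delta_j\Big\}.$$

For martingale increments $d_i$, the inequality of Burkholder (1973) states that $\|\sum d_i\|_4^2\le C\|\sum d_i^2\|_2$. It yields $\|S\|_4+\|\Gamma\|_4\le C\sqrt\Lambda$. By Hölder's inequality, we obtain, with an absolute constant $C$,

$$\mathbb Ek=\sigma_G^2,\qquad\mathbb Ek^2\le C\,\|Y-\mathbb EY\|_8^4\;\Lambda.\tag{11}$$

The average of a symmetric kernel $k$ over all pairs has variance

$$\frac{4(n-2)}{n(n-1)}\operatorname{Var}\big\{\mathbb E(k\mid x,Y)\big\}+\frac{2}{n(n-1)}\operatorname{Var}(k)\le\frac2n\operatorname{Var}(k)\tag{12}$$

(Hoeffding (1948)). This proves the claims on $\check\sigma_G^2$.

We turn to $k^\circ$, whose mean is $\gamma'\Sigma^{-1}\gamma$. For any position $s$ of a covered region, $\mathbb E(Z(s)\mid x)$ is an odd function of the two flanking markers, hence a linear one. So $x'\Sigma^{-1}\gamma=\mathbb E(Y\mid x)$, and

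$$\mathbb E(k^\circ\mid x,Y)=Y\,\mathbb E(Y\mid x)-\tfrac12x'\Sigma^{-1}\mathbb E[xY^2].$$

The last term is an orthogonal projection of $Y^2/2$. The whole expression thus has $L^2$ norm at most $3B^2/2$. Furthermore,

$$\mathbb E(k^\circ)^2\le4\,\mathbb E[Y^4(x'\Sigma^{-1}\tilde x)^2]=4\,\mathbb E[Y^4\,x'\Sigma^{-1}x]\le4B^4\|x'\Sigma^{-1}x\|_2 .$$

The first markers and the innovations $(x_j-r_jx_{j-1})/\sqrt{1-r_j^2}$ form an orthonormal basis of the span of the markers. Therefore

$$x'\Sigma^{-1}x=K+\sum_j\frac{1+r_j^2-2r_j\tau_j}{1-r_j^2}.$$

This variable has mean $p$ and variance $4\sum_j\lambda_j^{-1}$, so its $L^2$ norm is at most $p_*$. By the left-hand side of (12), $\operatorname{Var}(\check\sigma_M^2)\le CB^4(1/n+p_*/n^2)$. The bounds for the ratios $\check h^2$, $\check\rho_g$ and $\check\xi$ follow as at the end of Section 6.3.

**Part (b).** We apply Lemma 3, with $f$ equal to one marker or to the given predictor, standardized. The number $N_j$ of jumps in interval $j$ is Poisson with mean $a_j/2$, and $\tau_j=(-1)^{N_j}$. Let $V\le1/24$, and on interval $j$ set

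$$\alpha_j=2v_j/a_j,\qquad v_j=V\lambda_j/\Lambda .$$

Then $\mathbb EJ=V$. Since $\lambda_j\le2a_j(1+\lambda_j)$ and $\Lambda\ge1$, we have $\alpha_j\le8V\le1$. It follows that

$$\mathbb Ee^{J/8}=\exp\Big\{\sum_j\frac{a_j}2\big(e^{\alpha_j/8}-1\big)\Big\}\le e^{V/4}.\tag{13}$$

Let $\varepsilon$ be the sum of a standard normal variable and an independent variable with density $e^{-|y|}/2$. Let $\varepsilon_0$ have the marginal law of $U$. By (13), the moment conditions hold for an absolute $B_0$.

Let $g_x$ and $g$ be the conditional and marginal densities of $U$. Let $\phi_x(z)=\mathbb E(e^{zU}\mid x)$ and $\phi(z)=\mathbb Ee^{zU}$. Jensen's inequality, applied to the convolution with $e^{-|y|}/2$, gives $g(y)\ge e^{-|y|}/C$. We bound the divergence by the chi-square divergence, and then use Plancherel's identity:

$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le C\,\mathbb E\int(g_x-g)^2(e^y+e^{-y})\,dy\le C\int_{|\operatorname{Re}z|=1/2}\mathbb E|\phi_x(z)-\phi(z)|^2\,|dz|.\tag{14}$$

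For a Poisson variable $N$ of mean $a/2$, a complex number $b$ and $\tau=\pm1$,

$$\mathbb E\big[b^N1_{\{(-1)^N=\tau\}}\big]=\mathbb E[b^N]\,\frac{1+\tau e^{-ab}}2 .$$

With $b_j=e^{\alpha_jz^2/2}$, this gives

$$\phi_x(z)=\phi(z)\prod_j\frac{1+\tau_je^{-a_jb_j}}{1+\tau_jr_j}.$$

The factors in the product are independent, with mean one and variance

$$\chi_j=\frac{|e^{-a_jb_j}-r_j|^2}{1-r_j^2}=\frac{|e^{a_j(1-b_j)}-1|^2}{\lambda_j}.$$

Consequently,

$$\mathbb E|\phi_x-\phi|^2=|\phi|^2\Big\{\prod_j(1+\chi_j)-1\Big\}\le|\phi|^2\Big(\sum_j\chi_j\Big)\prod_j(1+\chi_j).\tag{15}$$

On the two lines of integration, $\operatorname{Re}(z^2)\le1/4$. Hence $|1-b_j|\le\min(\alpha_j|z|^2,3)$. Setting $y_j=a_j|1-b_j|$, we obtain

$$y_j\le2v_j|z|^2,\qquad y_j\le\tfrac32\lambda_j,\qquad\chi_j\le y_j^2e^{2y_j}/\lambda_j .$$

The first and third inequalities give

$$\sum_j\chi_j\le4|z|^4e^{4V|z|^2}\sum_j\frac{v_j^2}{\lambda_j}=4|z|^4e^{4V|z|^2}\,\frac{V^2}\Lambda .$$

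The second and third give $1+\chi_j\le(1+2y_j)e^{2y_j}\le e^{4y_j}$. So the last product in (15) is at most $e^{8V|z|^2}$.

Finally, $\mathbb Ee^{z\varepsilon}=e^{z^2/2}/(1-z^2)$. Together with (13), this shows that $|\phi(z)|^2\le Ce^{-|z|^2}$ on the two lines. Since $12V\le1/2$, (14) and (15) yield

$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le C\,\frac{V^2}\Lambda\int_{|\operatorname{Re}z|=1/2}|z|^4e^{-|z|^2/2}\,|dz|\le C\,\frac{V^2}\Lambda .$$

Lemma 3 applies when $V$ is a small multiple of $\min(1,\sqrt{\Lambda/n})$.

**Part (c).** Keep $f$, $\varepsilon$ and the definition of $\varepsilon_0$ from part (b). Let $\alpha$ be a positive constant on the extra stretch and zero elsewhere, chosen so that $\alpha\le1$ and $V\le1/24$. The bound (13) still holds. Now $J$ is independent of the markers, so $\mathbb P_1$ and $\mathbb P_0$ give the same law of $(x,Y)$. By Lemma 3, the error is at least $V/20$ for every $n$. ∎

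## References

Barry, D. & Hartigan, J.A. (1987). Asynchronous distance between homologous DNA sequences. *Biometrics*. **43**, 261-276.

Bruckstein, A.M. & Kailath, T. (1987). Inverse scattering for discrete transmission-line models. *SIAM Review*. **29**, 359-389.

Burkholder, D.L. (1973). Distribution function inequalities for martingales. *The Annals of Probability*. **1**, 19-42.

de los Campos, G., Sorensen, D. & Gianola, D. (2015). Genomic heritability: what is it? *PLoS Genetics*. **11**, e1005048.

Dicker, L.H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*. **101**, 269-284.

Gal, J., Sankararaman, S. & Rosset, S. (2026). Bias in method-of-moments heritability estimation under model misspecification. arXiv:2611.12615.

Haseman, J.K. & Elston, R.C. (1972). The investigation of linkage between a quantitative trait and a marker locus. *Behavior Genetics*. **2**, 3-19.

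Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*. **19**, 293-325.

Hsu, D., Kakade, S.M. & Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*. **78**, 1460-1480.

Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lander, E.S. & Botstein, D. (1989). Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics*. **121**, 185-199.

Meuwissen, T.H., Hayes, B. & Goddard, M.E. (2001). Prediction of total genetic value using genome-wide dense marker maps. *Genetics*. **157**, 1819-1829.

Mott, R., Talbot, C.J., Turri, M.G., Collins, A.C. & Flint, J. (2000). A method for fine mapping quantitative trait loci in outbred animal stocks. *Proceedings of the National Academy of Sciences*. **97**, 12649-12654.

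Rabier, C.E. & Grusea, S. On the accuracy in high dimensional linear models under imperfect linkage disequilibrium. Manuscript.

Speed, D., Hemani, G., Johnson, M.R. & Balding, D.J. (2012). Improved heritability estimation from genome-wide SNPs. *The American Journal of Human Genetics*. **91**, 1011-1021.

Verzelen, N. & Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*. **24**, 3683-3710.

Visscher, P.M., Medland, S.E., Ferreira, M.A.R., et al. (2006). Assumption-free estimation of heritability from genome-wide identity-by-descent sharing between full siblings. *PLoS Genetics*. **2**, e41.

Wang, L., Brown, L.D., Cai, T.T. & Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*. **36**, 646-664.

Weller, J.I. (1986). Maximum likelihood techniques for the mapping and analysis of quantitative trait loci with the aid of genetic markers. *Biometrics*. **42**, 627-640.

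Whittaker, J.C., Thompson, R. & Visscher, P.M. (1996). On the mapping of QTL by regression of phenotype on marker-type. *Heredity*. **77**, 23-32.

Xu, S. (1995). A comment on the simple regression method for interval mapping. *Genetics*. **141**, 1657-1659.

Xu, S. (1998). Further investigation on the regression method of mapping quantitative trait loci. *Heredity*. **80**, 364-373.

Yang, J., Benyamin, B., McEvoy, B.P., et al. (2010). Common SNPs explain a large proportion of the heritability for human height. *Nature Genetics*. **42**, 565-569.
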